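# A Short Convergence Proof for Streaming PCA with Many Missing Entries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mitliagkas, Caramanis and Jain stated a global convergence theorem for the block power method on spiked data with random erasures. We give a short proof that treats all ranks at once. One scalar inequality controls the iteration, and one weighted second moment controls the sampling error. Incoherence of the iterates is never needed.

The printed statement is false in three parameter ranges. We prove it with three amendments to the size and number of blocks, and show by counterexample that none can be omitted.

**Keywords:** streaming PCA, erasures, block power method, invariant cones

## 1. INTRODUCTION

The block power method estimates $k$ principal components in dimension $p$ with one pass over the data and $O(pk)$ memory. Theorem 1 of Mitliagkas, Caramanis and Jain [9] asserts that it succeeds from a random start, even when almost all entries of every sample are erased.

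A random start has very little overlap with the target. The analysis in [9] protects this overlap at every step. This requires a spectral bound on the sampling error, a second bound in the signal directions that is smaller by a factor $\sqrt p$, and an induction showing that every iterate is incoherent. These are then combined with a recursion from [8]. The argument is written out for $k=1$ and sketched for general $k$.

We use instead that the start is independent of the product of all the block estimates. The small initial overlap is then paid for once, at the end, and affects only the number of blocks.

**Our contributions:**

- **Iteration.** One inequality (Lemma 3) gives both the growth of the signal and the decay of the error. It replaces the directional bound, the incoherence induction and the angle recursion.
- **Concentration.** One moment computation (Lemma 4) covers every erasure rate, with no truncation and no separate treatment of the diagonal. The only non-elementary input is the general trace inequality behind matrix Bernstein.
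- **Statement.** We correct the parameters of [9] where they fail (Sections 5.1 and 6). We also reduce the logarithm in the block size from $\log(pT)$ to $\log(kT)$, where $T$ is the number of blocks.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_{\min}$ for the least singular value. The $j$th row of $U$ is $U^j$. The columns of $U_\perp$ form an orthonormal basis of $\mathrm{span}(U)^\perp$.

## 2. PROBLEM FORMULATION

**System Model.** The complete samples are independent copies of
$$x=U\Lambda z+w\in\mathbb R^p. \tag{1}$$
Here $U\in\mathbb R^{p\times k}$ has orthonormal columns, $k<p$, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ with $1=\lambda_1\ge\dots\ge\lambda_k>0$. The entries of $z$ and $w$ are independent and centered, with
$$\mathbb Ez_i^2=1,\qquad |z_i|\le M,\qquad \mathbb Ew_j^2=\sigma^2,\qquad |w_j|\le\sigma M.$$
This is the model of [9, Section 2] with the noise scaled by $\sigma\ge0$, as in estimate (14) of that paper. Its covariance is $\Sigma=U\Lambda^2U^\top+\sigma^2I$.

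We observe $\dot x_j=b_jx_j$, where the $b_j$ are Bernoulli$(\delta)$ variables, independent of each other and of $x$, and $0<\delta\le1$. As in [9, Theorem 1], we assume $\|U^j\|\le\mu\sqrt{k/p}$ for all $j$. Necessarily $\mu\ge1$ and $M\ge1$. Throughout,
$$s=\frac{k\mu^2}{p}+\sigma^2,\qquad \alpha=\sigma^2+\tfrac34\lambda_k^2,\qquad \beta=\sigma^2+\tfrac12\lambda_k^2 .$$

**Objective and Metric.** We seek $Q\in\mathbb R^{p\times k}$ with orthonormal columns for which $\mathrm{dist}(U,Q)=\|U_\perp^\top Q\|$ is small.

## 3. RELATED WORK

### 3.1 Noisy Power Iterations

Hardt and Price [2] simplified and generalized the analysis of [8]. They allow adaptive perturbations, and so retain a much stronger requirement on the error in the signal directions. That is the kind of requirement for which [9] needs incoherent iterates.

Viewing a whole run as one matrix applied to a Gaussian start is the approach of Jain et al. [4] to Oja's algorithm. The closest work to ours is by Bienstock, Jeong, Shukla and Yun [1], who take this view of the block power method under a drifting covariance. They already show that a spectral bound on the block errors suffices. Their proof constructs a $k$-dimensional frame forward in time and a $(p-k)$-dimensional frame backward in time, and controls the angle and growth of each. Their streaming guarantee concerns complete samples and a gap at least a constant multiple of $\sigma^2$.

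Our auxiliary run from $U$ corresponds to their forward frame. Lemma 3 removes the backward construction and the separate angle and growth estimates, and it holds for every positive gap. It is an instance of the classical invariant cone method of hyperbolic dynamics [5].

### 3.2 Concentration under Erasures

The unbiased covariance estimator used below is the one analyzed by Lounici [6]. To exploit incoherence, [9] applies Bernstein's inequality to its individual entries. Entries that come from the same sample are dependent, however, and treating them as independent loses a variance term of order $(k+p\sigma^2)/\delta$. We keep each sample whole.

Our passage from moments to tails is Tropp's method [10], with the intrinsic dimension device of Hsu, Kakade and Zhang [3] and Minsker [7].

## 4. ALGORITHM

Each observed sample gives a matrix
$$Y=\delta^{-2}\dot x\dot x^\top-(\delta^{-2}-\delta^{-1})\,\mathrm{diag}(\dot x\dot x^\top),\qquad \mathbb EY=\Sigma. \tag{2}$$
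Let $\widetilde\Sigma_\tau$ be the average of these matrices over the $\tau$th block of $B$ samples.

**Algorithm 1** (from [9])

1. Draw $G\in\mathbb R^{p\times k}$ with independent $N(0,1)$ entries, and take a QR factorization $G=Q_0R_0$.
2. For $\tau=1,\dots,T$, accumulate $\widetilde\Sigma_\tau Q_{\tau-1}$ one sample at a time, and factor it as $Q_\tau R_\tau$.
3. Return $Q_T$.

Put $P_0=I$, $P_\tau=\widetilde\Sigma_\tau\cdots\widetilde\Sigma_1$ and $P=P_T$. By induction,
$$\mathrm{span}(PG)\subseteq\mathrm{span}(Q_T), \tag{3}$$
with equality when $PG$ has rank $k$. The matrices $P$ and $G$ are independent.

## 5. CONVERGENCE ANALYSIS

We state the result, compare it with the original, and then give the three lemmas on which it rests. The proofs are in Appendix B.

**Theorem 1.** *Let $0<\epsilon<1$, and suppose that*
$$T\ge\frac{\log(16000\,k^2\sqrt p/\epsilon)}{\log(\alpha/\beta)},\qquad B\ge 2\cdot10^4\,\frac{M^2(k+p\sigma^2)(s+\delta)\log(800kT)}{\lambda_k^4\,\delta^2\epsilon^2}.$$
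*Then $\mathrm{dist}(U,Q_T)\le\epsilon$ with probability at least $0.99$.*

### 5.1 Comparison with the Original Statement

Write
$$K=\frac{k\mu^2}{p}+\sigma^2+pk^2\Big(\frac{\mu^2}{p}+\sigma^2\Big)^2,\qquad \ell=\log\frac{\sigma^2+0.75}{\sigma^2+0.5}.$$
Theorem 1 of [9] asserts the same conclusion for
$$T=\Omega\Big(\frac{\log(p/(k\epsilon))}{\log(\alpha/\beta)}\Big),\qquad B=\Omega\Big(\frac{M^2K\log(pT)}{\ell^2\delta^2\epsilon^2}\Big). \tag{4}$$
Since $\ell<1$ and $(k+p\sigma^2)s\le ps^2\le K$, our theorem immediately gives the following.

**Corollary 2.** *The guarantee holds under (4) after these amendments:*

*(a) replace $K$ by $K+\delta(k+p\sigma^2)$;*

*(b) multiply $B$ by $\lambda_k^{-4}$;*

*(c) replace $\log(p/(k\epsilon))$ by $\log(p/\epsilon)$.*

Amendment (a) changes only a constant when $\delta\le s$. This covers the whole regime $\delta p\le k$ that motivates [9], and every $\delta$ when the noise has unit variance. Amendment (b) restores a factor that [9] itself includes in its total sample count. Amendment (c) changes only a constant when $k\le p^{0.99}$.

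Our total sample count is
$$n=BT=O\left(\frac{M^2(k+p\sigma^2)(s+\delta)\,\log(2kT)\,\log(p/\epsilon)}{\lambda_k^4\,\delta^2\epsilon^2\log(\alpha/\beta)}\right).$$
The count displayed in [9] has the same denominator and the numerator $M^2K\log p$, up to a factor $\log T$. It thus has one logarithm fewer than the product of the $B$ and $T$ from which it is deduced. Expanding gives $(k+p\sigma^2)s\le K/k+K/(\mu^2+p\sigma^2)$. So we attain even this smaller count when $\delta\le s$, $\epsilon\ge p^{-O(1)}$ and $\log k=O(\mu^2+p\sigma^2+\log T)$. Outside that range we claim only $n=BT$.

### 5.2 The Cone Inequality

Define
$$h(y)=\|U_\perp^\top y\|-\frac\epsilon2\|U^\top y\|,\qquad \eta=\frac{\epsilon\lambda_k^2}{12}.$$
The set $\{h\le0\}$ is a narrow cone around the target subspace.

**Lemma 3.** *If $\|y'-\Sigma y\|\le\eta\|y\|$, then $h(y')\le\rho\,h(y)$ for every $\rho\in[\beta,\alpha]$.*

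We use both endpoints. Inside the cone $h$ is negative, and $\rho=\alpha$ forces fast growth. For an arbitrary vector, $\rho=\beta$ shows that the excess over the cone grows slowly.

### 5.3 Concentration

Set $L=2M^2(k+p\sigma^2)$ and $v=L(s+\delta)/\delta^2$.

**Lemma 4.** *For $0\le\theta\le1/(30v)$ and every unit vector $q$,*
$$\mathbb E\big[e^{\theta\|Y-\Sigma\|}\,\|(Y-\Sigma)q\|^2\big]\le30v .$$

No incoherence is required of $q$. The matrix Laplace transform turns this into a bound for one block.

**Lemma 5.** *For a fixed $W\in\mathbb R^{p\times k}$ with orthonormal columns and any $0<\gamma\le1$,*
$$\mathbb P\big(\|(\widetilde\Sigma_\tau-\Sigma)W\|>\gamma\big)\le2k\exp\Big(-\frac{B\gamma^2}{60v}\Big).$$

## 6. COUNTEREXAMPLES

This section is not used in the proof of Theorem 1. It shows that omitting any one amendment makes Corollary 2 false, whatever the absolute constants. We take $\epsilon=1/3$. Unless stated otherwise, the entries of $z$ and $w/\sigma$ are uniform signs.

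**Without (a).** Let $k=1$, $\sigma^2=1/p$ and $\delta=p^{-1/2}$, and draw the spike $u$ uniformly from $\{\pm p^{-1/2}\}^p$. Then $\mu=1$ and $K=6/p$, so $n=O(\log^2p)$ samples would suffice.

Let $J$ be the set of coordinates ever observed, so that $\mathbb E|J|\le n\delta p$. Given the observations and the signs in $J$, the other signs of $u$ remain independent and uniform. Hence every unit-vector estimate $q$ satisfies
$$\mathbb E\langle u,q\rangle^2\le\frac{\mathbb E|J|+1}{p}\le n\delta+\frac1p\longrightarrow0 .$$
Success requires $\langle u,q\rangle^2\ge8/9$, so no algorithm has the claimed guarantee.

**Without (b).** Let $p=3$, $k=2$, $\sigma=\delta=1$ and $\lambda_2=\lambda\to0$. Then $n=O(\lambda^{-2}\log(1/\lambda))$ samples would suffice. Give the noise a unit-variance density $f=\varphi^4$, with $\varphi$ smooth, even and compactly supported.

The models $U=(e_1,e_2)$ and $U=(e_1,e_3)$ have independent coordinates. They differ by exchanging the densities $f$ and $f_\lambda=\frac12\big(f(\cdot+\lambda)+f(\cdot-\lambda)\big)$. Since $|f''|=O(\varphi^2)$, Taylor's theorem gives $|f_\lambda-f|=O\big(\lambda^2(\sqrt f+\lambda^2)\big)$. Considering the cases $\sqrt f\ge\lambda^2$ and $\sqrt f<\lambda^2$, we get $|\sqrt{f_\lambda}-\sqrt f|=O(\lambda^2)$ uniformly.

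The squared Hellinger distance between the two streams is therefore $O(n\lambda^4)\to0$. The two targets are at distance $1$, so no output is within $1/3$ of both. The two success probabilities sum to at most $1+o(1)$.

**Without (c).** Let $p=2k\to\infty$, $U=(e_1,\dots,e_k)$, $\Lambda=I$ and $\sigma=\delta=1$. Then a bounded $T$ would suffice, while $B=\Omega(p^3)$ and $v=O(p)$.

Using only the first $k-1$ rows of $G$, choose a unit vector $c$ orthogonal to them. The vector $Gc$ consists of $k-1$ zeros followed by $k+1$ independent standard Gaussians. Thus $y=Gc/\|Gc\|$ has $\|U^\top y\|\to0$ in probability, and $\Sigma y=y+o(1)$. Applying Lemma 5 to each of the $T$ steps gives $Py=y+o(1)$ in probability. By (3), $\mathrm{dist}(U,Q_T)\to1$ in probability.

## APPENDIX

## A. PRELIMINARIES

We use the standard fact that $A\preceq A'$ implies $\operatorname{tr}e^A\le\operatorname{tr}e^{A'}$, and the following consequence of Lieb's concavity theorem.

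**Theorem 6** (Lemma 3.4 of [10]). *For independent bounded random symmetric matrices $H_1,\dots,H_B$ of the same size and any real $\theta$,*
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_tH_t\Big)\le\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{\theta H_t}\Big).$$

## B. PROOFS

**Proof of Lemma 3.** Put $f=\|U^\top y\|$ and $g=\|U_\perp^\top y\|$. Then $\|U_\perp^\top\Sigma y\|=\sigma^2g$ and $\|U^\top\Sigma y\|\ge(\sigma^2+\lambda_k^2)f$. The function $h$ is $\frac32$-Lipschitz, and $\frac32\eta=\frac\epsilon2\cdot\frac{\lambda_k^2}4$. Since $\|y\|\le f+g$,
$$h(y')\le\sigma^2g-\frac\epsilon2(\sigma^2+\lambda_k^2)f+\frac\epsilon2\cdot\frac{\lambda_k^2}{4}(f+g)\le\beta g-\alpha\,\frac\epsilon2f\le\rho\,h(y).\qquad\square$$

**Proof of Lemma 4.** From (1) and Cauchy–Schwarz,
$$\|x\|^2\le L,\qquad x_j^2\le2M^2\big(k\|U^j\|^2+\sigma^2\big)\le Ls,\qquad \mathbb Ex_j^2\le s .$$
Also $\|\Sigma\|=1+\sigma^2$ is at most both $L/2$ and $(s+\delta)/\delta$, so $\|\Sigma\|\le\|\Sigma\|^2\le v/2$.

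Put $\kappa=\theta/\delta^2$, so that $\kappa L(s+\delta)\le1/30$. In (2), $Y$ is a difference of two positive semidefinite matrices, each of norm at most $\|\dot x\|^2/\delta^2$. The same bound therefore holds for $\|Y\|$, and
$$e^{\theta\|Y-\Sigma\|}\le e^{1/60}\prod_je^{\kappa b_jx_j^2}.$$

Fix $x$, reweight the law of $(b_j)$ by this product, and write $\widetilde{\mathbb E}$ for expectation under the normalized law. Since $e^u\le1+2u$ on $[0,1]$, the normalizing constant is
$$\prod_j\big(1-\delta+\delta e^{\kappa x_j^2}\big)\le e^{2\kappa\delta L}\le e^{1/15}.$$
Consequently
$$\mathbb E\big[e^{\theta\|Y-\Sigma\|}\|(Y-\Sigma)q\|^2\,\big|\,x\big]\le e^{1/12}\big(2\widetilde{\mathbb E}\|Yq\|^2+v\big). \tag{5}$$

Under the new law the variables $\xi_j=b_j/\delta$ are still independent. Their means are
$$r_j=\frac{e^{\kappa x_j^2}}{1-\delta+\delta e^{\kappa x_j^2}}\in[1,\,1+2\kappa x_j^2],$$
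and so
$$\widetilde{\mathbb E}\xi_j^2=\frac{r_j}\delta\le\frac2\delta,\qquad \sum_j(r_j-1)^2\le4\kappa^2L^2s\le\frac{4s}{(s+\delta)^2}\le\frac1\delta. \tag{6}$$

By (2),
$$(Yq)_i=\xi_ix_iS_i,\qquad S_i=x_iq_i+\sum_{j\ne i}\xi_jx_jq_j,$$
and $S_i$ is independent of $\xi_i$. Let $D=\sum_jx_j^2q_j^2$. By (6), under the new law $S_i$ has variance at most $2D/\delta$. By (6) and Cauchy–Schwarz, its mean is within $\sqrt{D/\delta}$ of $\langle x,q\rangle$. Therefore
$$\widetilde{\mathbb E}\|Yq\|^2\le\frac{2L}{\delta}\Big(2\langle x,q\rangle^2+\frac{4D}\delta\Big).$$
Since $\mathbb E\langle x,q\rangle^2\le(s+\delta)/\delta$ and $\mathbb ED\le s$, the right side has mean at most $12v$. Averaging (5) over $x$ gives the bound $25e^{1/12}v\le30v$. $\square$

**Proof of Lemma 5.** Let $\theta=\gamma/(30v)$ and $a=B\gamma^2/(60v)$. Define
$$X=(Y-\Sigma)W,\qquad H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad F=\mathbb E\big[e^{\theta\|H\|}H^2\big].$$
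We have $\|H\|\le\|Y-\Sigma\|$. The matrix $H^2$ is block diagonal, with blocks $XX^\top\preceq(Y-\Sigma)^2$ and $X^\top X=W^\top(Y-\Sigma)^2W$. Lemma 4 thus gives $0\preceq F\preceq30vI$. The two blocks of $F$ have equal trace and one is $k\times k$, so $\operatorname{tr}F\le2k\cdot30v$.

Since $\mathbb EH=0$ and $e^u\le1+u+\frac12u^2e^{|u|}$,
$$\log\mathbb Ee^{\theta H}\preceq\mathbb Ee^{\theta H}-I\preceq\tfrac12\theta^2F.$$
Let $X_t,H_t$ be the copies of $X,H$ in the block. Theorem 6 and the inequality $e^{au}-1\le(e^a-1)u$ on $[0,1]$ give
$$\mathbb E\operatorname{tr}\big(e^{\theta\sum_tH_t}-I\big)\le\operatorname{tr}\big(e^{aF/(30v)}-I\big)\le2k(e^a-1).$$

The nonzero eigenvalues of $\sum_tH_t$ are the nonzero singular values of $\sum_tX_t$ and their negatives. Each such pair contributes a nonnegative amount to the trace on the left, which is therefore at least $e^{\theta\|\sum_tX_t\|}-2$. Hence $\mathbb Ee^{\theta\|\sum_tX_t\|}\le2ke^a$. As $\theta B\gamma=2a$, Markov's inequality finishes the proof. $\square$

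**Proof of Theorem 1.** We follow two runs on the same data, one started from $G$ and one from $U$.

*Sampling error.* For $Z\in\{G,U\}$, the space $\mathrm{span}(P_{\tau-1}Z)$ has dimension at most $k$ and is independent of block $\tau$. Apply Lemma 5 conditionally, with $\gamma=\eta$ and with a $W$ whose span contains this space. The hypothesis on $B$ gives $B\eta^2/(60v)\ge\log(800kT)$. By a union bound over the $2T$ pairs $(Z,\tau)$, with probability at least $1-1/200$ Lemma 3 applies to every vector at every step of both runs. On this event, for all $c\in\mathbb R^k$,
$$h(PUc)\le\alpha^Th(Uc)=-\frac\epsilon2\alpha^T\|c\|,\qquad h(PGc)\le\beta^Th(Gc)\le\beta^T\|G\|\,\|c\|. \tag{7}$$
Since $h(y)\ge-\frac\epsilon2\|U^\top y\|$, the first inequality gives $\sigma_{\min}(U^\top PU)\ge\alpha^T$.

*The random start.* As a function of the data alone, choose $V\in\mathbb R^{p\times k}$ with orthonormal columns such that $U^\top P=U^\top PVV^\top$. Since $G$ is independent of the data, $\Gamma=V^\top G$ is a standard Gaussian $k\times k$ matrix.

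The $i$th row of $\Gamma^{-1}$ has norm $1/d_i$, where $d_i$ is the distance from the $i$th column of $\Gamma$ to the span of the others. This distance is distributed as $|N(0,1)|$, so $\mathbb P\big(d_i<1/(400k)\big)\le1/(400k)$. Also $\mathbb E\|G\|^2\le pk$. A union bound and Markov's inequality show that, with probability at least $1-1/200$,
$$\|\Gamma^{-1}\|\le400k^{3/2},\qquad\|G\|\le20\sqrt{pk}. \tag{8}$$

*Conclusion.* With probability at least $0.99$, both (7) and (8) hold. From $U^\top PU=(U^\top PV)(V^\top U)$ and $\|V^\top U\|\le1$, we get $\sigma_{\min}(U^\top PV)\ge\alpha^T$. So every $y=PGc$ satisfies
$$\|U^\top y\|=\|(U^\top PV)\Gamma c\|\ge\frac{\alpha^T\|c\|}{400k^{3/2}}.$$
In particular $PG$ has rank $k$. The second inequality in (7) and the hypothesis on $T$ now give
$$h(y)\le8000\,k^2\sqrt p\,(\beta/\alpha)^T\,\|U^\top y\|\le\frac\epsilon2\|U^\top y\|.$$
Thus $\|U_\perp^\top y\|\le\epsilon\|U^\top y\|\le\epsilon\|y\|$. By (3), these vectors $y$ fill $\mathrm{span}(Q_T)$, so $\mathrm{dist}(U,Q_T)\le\epsilon$. $\square$
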